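# THE COST OF NESTED NONLINEAR ELIMINATION FOR SYSTEMS OF MONOTONE ELEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations and inclusions assembled from $m$ maximal monotone elements. Each element involves at most $k$ unknowns and is accessible only through a local nonlinear solve. A solution is assumed to lie in a known ball, but no smoothness, symmetry, or strong monotonicity is required. We give a nested elimination algorithm whose work does not multiply from level to level. For fixed $k$, in exact real arithmetic, and up to factors polylogarithmic in $m$ and in the ratio of the radius to the residual tolerance, it needs $m$ local solves for every sparsity pattern. Given an elimination tree of logarithmic depth with fronts of size at most $\tau$, it needs $m\tau^2$ operations in the same sense. A sparse banded nonlinear system of this class therefore costs about as much as one linear band elimination. The local solves may be inexact, and for fixed $k$ the algorithm can be made deterministic.

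**Key words.** nonlinear elimination, monotone operators, macromodels, sparse elimination, complexity

**AMS subject classifications.** 65H10, 65H20, 47H05, 65Y20

## 1. Introduction.

Circuit equations and finite element discretizations lead to nonlinear systems of the assembled form

$$g(w)\equiv\sum_{j=1}^m P_j^TG_j(P_jw)=0,\qquad w\in\mathbb R^n, \tag{1.1}$$

where $P_j$ selects at most $k$ of the unknowns. We call $G_j$ an *element* and assume that it is monotone:

$$(G_j(x)-G_j(x'))^T(x-x')\ge 0 .$$

An element need not be a gradient, so skew convection terms and gyrators are allowed. It may also be set-valued, like an ideal diode or a contact condition, and then (1.1) is an inclusion.

When the elements are linear, (1.1) is solved by elimination along a tree. An *elimination tree* is a rooted binary tree whose leaves are the elements. The *terminals* $\partial\nu$ of a leaf $\nu$ are its unknowns. The terminals of an internal node $\nu$ are the unknowns that occur both in an element below $\nu$ and in an element not below $\nu$. If $\nu$ has children $\nu_1,\nu_2$, its *front* is $\partial\nu_1\cup\partial\nu_2$, and the unknowns of the front outside $\partial\nu$ are eliminated at $\nu$. We write $\tau_\nu$ for the size of the front (taken to be 1 if it is empty) and $d$ for the depth of the tree.

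Lanzkron, Rose, and Wilkes [16] analyzed the nonlinear counterpart of this process, in which an inner iteration solves for the eliminated unknowns. They established convergence conditions when $g'$ is Lipschitz and both $g'$ and the eliminated block have bounded inverses on suitable level sets. They also formulated a recursive version, and observed that near the root its inner calls return without doing any work. They gave no bound on the total work. The obstacle is that iteration counts multiply. If each level takes $t$ iterations, then each element is visited about $t^d$ times, and $t$ itself depends on the nonlinearity.

We show that for monotone elements a different recursion avoids both effects. Suppose that a solution lies in a known ball of radius $R$, and that a residual of size $\varepsilon$ is wanted. Let $\tilde O$ hide a polynomial in $k$ and $\log(mR/\varepsilon)$ and, in operation counts, in $d$. With high probability, the algorithm uses $\tilde O(m)$ inexact solves of single elements, whatever the sparsity pattern (Theorem 5.4). The remaining work is

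$$\tilde O\Big(\big(m\textstyle\sum_\nu\tau_\nu^5\big)^{1/2}\Big), \tag{1.2}$$

which is $\tilde O(m\tau^2)$ when all $\tau_\nu\le\tau$ (Theorem 6.3). Fast matrix multiplication lowers the exponent 5 to 4. For Lipschitz elements, function values suffice and the Lipschitz constant enters only through its logarithm (Corollary 6.4). In particular, for fixed $k$, a system with $m=O(n)$ and bandwidth $b$ is solved in $\tilde O(nb^2)$ operations.

Two lines of earlier work are closest to ours. The first is nonlinear preconditioning [4, 7], together with multilevel Newton methods for circuits. In the latter, Rabbat, Sangiovanni-Vincentelli, and Hsieh [22] combined macromodels with *latency*, the practice of skipping a subcircuit whose terminals have barely moved. We know of no worst-case bound like (1.2) in this literature.

The second is convex optimization. Dong, Lee, and Ye [10] solve linear programs of treewidth $\tau$ in $\tilde O(m\tau^2)$ time. Dong, Goranci, Li, Sachdeva, and Ye [8] obtain $\tilde O(m+m^{1/2+2\alpha})$ for linear programs with separators of size $m^\alpha$. For sums of black-box convex elements, Dong, Jiang, Lee, Padmanabhan, and Ye [9] need only $O(mk\log(mk/\varepsilon))$ subgradients, with polynomial additional work. Their dependence on $k$ and on the logarithm is better than ours. All three methods rest on an objective function and barriers. Without an objective, path following has required a barrier compatible with the operator [21, Ch. 7]. The black-box methods with logarithmic dependence on $\varepsilon$ are cutting plane methods [20, 24], whose bounds call for $n$ or more queries to the whole system. To our knowledge, neither the $\tilde O(m)$ count of local solves nor (1.2) was known for general monotone elements.

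Several ingredients are borrowed. We use Minty's parametrization [19], known in circuit theory as wave variables [12]. Each element is modeled by a Gaussian least squares fit, as in statistical linearization [2], in coordinates normalized by a vanishing average, in the spirit of [11]. The hyperbolic cosine potential and the dyadic update schedule come from robust interior point methods [5, 10, 17]. Low rank updates of Schur complements along a tree are used in [8]. What joins these here is a slope bound valid for arbitrary monotone elements (Proposition 3.4), and an exact latency test computed from the terminals of a subtree (Lemma 6.1).

The results have limits. Monotonicity of each element excludes transistor models and the drift-diffusion example of [16]. We count exact real operations, the powers of the logarithm are high, and we report no experiments.

The outer iteration is described in §2, with a small example. Section 3 studies a single element, and §4 proves convergence. Section 5 shows how accurate and how numerous the local solves must be. The recursion and the main theorem are in §6, and §7 gives examples.

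## 2. Implementation overview.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the spectral norm. Constants in $O(\cdot)$ are absolute. Arithmetic operations, comparisons, elementary functions, and Gaussian samples have unit cost.

**2.1. Assumptions.** Give element $j$ the state $z_j=(x_j,y_j)$, and let $z=(z_1,\dots,z_m)$. Define

$$\mathcal L=\Big\{z \;\Big|\; x_j=P_jw \text{ for some } w \text{ and all } j,\ \ \sum_jP_j^Ty_j=0\Big\},$$

$$\Gamma=\{z\mid y_j\in G_j(x_j)\text{ for all }j\}.$$

Solving (1.1) means finding a point of $\mathcal L\cap\Gamma$. An *$\varepsilon$-solution* is a point of $\mathcal L$ within distance $\varepsilon$ of $\Gamma$.

*Assumption* A1. There are $m\ge2$ elements, each maximal monotone on $\mathbb R^{k_j}$ with $1\le k_j\le k$. Every unknown occurs in some element.

*Assumption* A2. There is a $z^*\in\mathcal L\cap\Gamma$ with $|z^*|\le R$, where $R$ is known.

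*Assumption* A3. Given $j$ and $f$, we can approximate to a requested accuracy the $x$ with $f\in x+G_j(x)$. This is called a *local solve*.

Fix a tolerance $0<\varepsilon\le R$ and a failure probability $0<\theta<1$. Put

$$\Lambda=\log\frac{4mkR}{\varepsilon\theta},\qquad \eta=\frac{\varepsilon}{4R}.$$

**2.2. Element models.** We write the state of an element in the orthogonal coordinates $u=(x+y)/\sqrt2$, $v=(x-y)/\sqrt2$, and set

$$q(z_j)=2x_j^Ty_j=|u_j|^2-|v_j|^2 .$$

The definition of $\mathcal L$ gives Tellegen's identity

$$\sum_jq(z_j)=0\qquad(z\in\mathcal L). \tag{2.1}$$

By Minty's theorem [19], the graph of $G_j$ has the form $v=S_j(u)$, where $S_j$ is nonexpansive and defined everywhere. One local solve evaluates $S_j$. We work with

$$S_j^\eta(u)=(1-\eta)S_j(\Pi u),$$

where $\Pi$ projects onto the ball $|u|\le3R$. This map is a $(1-\eta)$-contraction, and $|S_j^\eta|\le5R$ by A2. Its graph is denoted by $\Gamma_j^\eta$.

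Consider one element and drop the index $j$. Let $J=\operatorname{diag}(I,-I)$. A *frame* is a matrix

$$F=\begin{bmatrix}U\\V\end{bmatrix}\quad\text{with}\quad F^TJF=J,$$

so that $q(z)=|Uz|^2-|Vz|^2$. Frames form a group. For a point $z$, a scale $\sigma>0$, and a frame $F$, the set $F(\Gamma^\eta-z)/\sigma$ is the graph of a nonexpansive map $T$ (Lemma 3.1). With $\xi$ a standard Gaussian vector, define

$$e=\mathbb E\,T(\xi),\qquad B=\mathbb E\,T(\xi)\xi^T=\mathbb E\,T'(\xi). \tag{2.2}$$

Thus $e+B\xi$ is the least squares fit to $T$. We call $e$ the *residual*, and we say that $F$ is *matched* at $(z,\sigma)$ if $B=0$.

For a square matrix $Y$ with $|Y|\le1$, let

$$\hat Y=\begin{bmatrix}0&Y^T\\Y&0\end{bmatrix},\qquad K(Y)=(I-\hat Y/2)(I+\hat Y/2)^{-1}.$$

Since $J\hat Y=-\hat YJ$, the matrix $K(Y)$ is a frame. Put

$$\lambda=50\log(4m),\qquad r=c/\lambda,$$

where $c>0$ is a sufficiently small absolute constant.

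A *model* at $(z,\sigma)$ is a frame $\bar F$ and a vector $\bar e$ with the following property. For some $Y$ with $|Y|\le r$, the frame $K(Y)\bar F$ is matched at $(z,\sigma)$, and its residual satisfies

$$|e-\bar e|\le r,\qquad |e|\le1/50 .$$

Replacing an old model by a model at the current point is called a *refresh*.

**2.3. The algorithm.** Let $L=\lceil\log_4m\rceil$ and $N=2^L$, so that $\sqrt m\le N\le2\sqrt m$. Define

$$\omega_0=\frac{r}{40N\sqrt k},\qquad \sigma_{\min}=\frac{\eta^{3/2}R}{7\sqrt{mk}},\qquad s(e)=\sinh(\lambda|e|)\frac{e}{|e|},$$

with $s(0)=0$. We write $\bar s_j=s(\bar e_j)$ and $\bar s=(\bar s_1,\dots,\bar s_m)$. Figure 1 gives the outer iteration.

> 1. $z\leftarrow0$ and $\sigma\leftarrow100R/r$. For every $j$, $\bar F_j\leftarrow I$ and $\bar e_j\leftarrow0$.
> 2. While $\sigma>\sigma_{\min}$, perform a *stage*: set $h\leftarrow r\sigma$, and for $i=1,\dots,N$ perform the *step* (a)–(d).
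>
>    (a) $\gamma\leftarrow h/\max(1,|\bar s|)$.
>
>    (b) Find $\Delta z\in\mathcal L$ with $\bar V_j\Delta z_j=\gamma\bar s_j$ for all $j$.
>
>    (c) $z\leftarrow z+\Delta z$ and $\sigma\leftarrow\exp(-\omega_0)\sigma$.
>
>    (d) Choose a set $\mathcal R_i$ by rule (2.5), and refresh each $j\in\mathcal R_i$ at $(z_j,\sigma)$.
> 3. Return $z$.

FIG. 1. *The outer iteration.*

Line (b) is a linear system with the sparsity of (1.1). Indeed, if $\bar V_j$ annihilates a vector with $x=0$, then $q=0$ forces $\bar U_j$ to annihilate it too, so the vector vanishes. The condition in (b) can therefore be solved for $\Delta y_j$:

$$\Delta y_j=A_j\Delta x_j+\gamma b_j. \tag{2.3}$$

Since $q$ is positive definite on $\ker\bar V_j$, we have $x^TA_jx>0$ for $x\ne0$. Hence $\sum_jP_j^TA_jP_j$ has positive definite symmetric part, and $\Delta z$ exists and is unique. With the frames acting element by element, (2.1) gives

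$$|\bar U\Delta z|=|\bar V\Delta z|\le h. \tag{2.4}$$

Let $z_j^0$ be the value of $z_j$ at its last refresh, initially 0. The *drift* of element $j$ is $D_j=|\bar F_j(z_j-z_j^0)|$. For $i<N$, let $2^l$ be the largest power of 2 dividing $i$, and let $h_l=(2-l/L)h$. We require

$$\Big\{j\;\Big|\;D_j>h_l+\frac h{4L}\Big\}\subseteq\mathcal R_i\subseteq\Big\{j\;\Big|\;D_j>h_l-\frac h{4L}\Big\}\quad(i<N),\qquad \mathcal R_N=\{1,\dots,m\}. \tag{2.5}$$

Carried out literally, a stage would cost at least $m^{3/2}$ operations. The slack in (2.5) lets the recursion of §6 leave most of the tree untouched during most steps.

**2.4. A small example.** The ideal diode $x\ge0$, $y\le0$, $xy=0$ has $S(u)=|u|$. Ignore the regularization, and consider the frames induced by $(x,y)\mapsto(x/\rho,\rho y)$. They preserve the graph, so

$$T(\xi)=|\xi+Uz/\sigma|-Vz/\sigma .$$

Such a frame is matched when $Uz=0$, and its residual then vanishes when $Vz=\sigma\sqrt{2/\pi}$. Together these give $xy=-\sigma^2/\pi$, and (2.3) has $A=|y|/x$. For a diode the model is thus the hyperbola of the logarithmic barrier and its tangent. Definition (2.2) supplies a substitute for any monotone element.

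## 3. Preliminaries.

This section concerns one element. We use two facts about Gaussian averages. Bessel's inequality gives, for a square integrable vector function $\psi$,

$$|\mathbb E\psi|^2+|\mathbb E\psi\xi^T|^2\le\mathbb E|\psi|^2. \tag{3.1}$$

For a Lipschitz scalar function $f$ with Hermite components $f_i$, we have $\operatorname{Var}f=\sum_{i\ge1}\mathbb Ef_i^2$ and $\mathbb E|\nabla f|^2=\sum_ii\,\mathbb Ef_i^2$. Since $\mathbb Ef_1^2=|\mathbb E\nabla f|^2$, it follows that $2\operatorname{Var}f\le\mathbb E|\nabla f|^2+|\mathbb E\nabla f|^2$. Applying this to the components of $X^TT$, for any square matrix $X$, gives

$$\mathbb E|X^T(T-e)|^2\le\tfrac12(1+|B|^2)|X|^2. \tag{3.2}$$

**3.1. Dependence on the parameters.** Along a $C^1$ path $(z,\sigma,F)$, write

$$\frac{F\dot z}{\sigma}=\begin{bmatrix}\alpha\\\beta\end{bmatrix},\qquad\frac{\dot\sigma}{\sigma}=\omega,\qquad\dot FF^{-1}=\begin{bmatrix}\Omega_1&-X^T\\-X&\Omega_2\end{bmatrix}. \tag{3.3}$$

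The last form, with $\Omega_1$ and $\Omega_2$ skew, follows by differentiating $F^TJF=J$.

LEMMA 3.1. *The map $T$ is well defined and nonexpansive, and $e$ and $B$ are $C^1$ functions of $(z,\sigma,F)$. With $\psi=T'(\xi)\,(\alpha+\omega\xi+X^TT(\xi))$,*

$$\begin{aligned}\dot e&=\mathbb E\psi-\beta-\omega e+\Omega_2e,\\ \dot B&=\mathbb E\psi\xi^T-X-\omega B+\Omega_2B-B\Omega_1.\end{aligned} \tag{3.4}$$

*Proof.* Write $U=[U_1\ U_2]$. From $FJF^T=J$ we get $U_1U_1^T=I+U_2U_2^T$, so $U_1$ is invertible and $\|U_1^{-1}U_2\|<1$. A point $a=(u,S^\eta(u))$ satisfies $U(a-z)=\sigma\xi$ exactly when

$$u=U_1^{-1}(Uz+\sigma\xi)-U_1^{-1}U_2S^\eta(u). \tag{3.5}$$

The right side is a $(1-\eta)$-contraction in $u$. So there is exactly one such point $a(\xi)$, and $T(\xi)=V(a(\xi)-z)/\sigma$. Since $q(a-a')\ge0$ on $\Gamma^\eta$, the map $T$ is nonexpansive. Equation (3.5) also shows that $T(\xi)$ is locally Lipschitz in $(z,\sigma,F)$, with a constant growing at most linearly in $|\xi|$.

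Let $T_t$ be the map at time $t$, and let $T=T_0$ be differentiable at $\xi$. The point of $\Gamma^\eta$ with coordinates $(\xi,T_t(\xi))$ at time $t$ has at time 0 the coordinates

$$\big(\xi+t(\alpha+\omega\xi+X^TT-\Omega_1\xi),\ \ T_t(\xi)+t(\beta+\omega T+X\xi-\Omega_2T)\big)+o(t).$$

These lie on the graph of $T$, so

$$\dot T=\psi-T'\Omega_1\xi-\beta-\omega T-X\xi+\Omega_2T .$$

Rotation invariance of the Gaussian gives $\mathbb E\,T'\Omega_1\xi=0$ and $\mathbb E\,T'\Omega_1\xi\xi^T=B\Omega_1$. Dominated convergence now yields (3.4).

When the parameters converge, the maps $T$ converge locally uniformly with a common linear growth bound. Their bounded derivatives therefore converge weak-$*$ in $L^\infty$. Thus the right sides of (3.4) are continuous, and $e$ and $B$ are $C^1$. □

LEMMA 3.2. *If $F$ is matched at $(z,\sigma)$ and $|e|\le1$, then $\|F^{\pm1}\|^2\le5/\eta$ and*

$$\operatorname{dist}(z,\Gamma^\eta)\le\sigma\sqrt{20k/\eta}.$$

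*Proof.* Since $S^\eta$ is a $(1-\eta)$-contraction,

$$\tfrac\eta2|a(\xi)-a(\xi')|^2\le q(a(\xi)-a(\xi'))\le\sigma^2|\xi-\xi'|^2 .$$

Write $F^{-1}=[M_1\ M_2]$, so that $a(\xi)=z+\sigma(M_1\xi+M_2T(\xi))$. Because $B=0$, the mean Jacobian of $a$ is $\sigma M_1$. Hence $\|M_1\|^2\le2/\eta$.

The identity $M_1M_1^T-M_2M_2^T=J$ gives $F^{-1}F^{-T}=2M_1M_1^T-J$, which bounds $\|F^{-1}\|$. The same bound holds for $F=JF^{-T}J$. Finally, $|T(0)|\le|e|+\mathbb E|\xi|\le2\sqrt k$ and $a(0)-z=\sigma M_2T(0)$. □

**3.2. Matched frames.** Differentiating $K(Y)$ gives

$$\dot KK^{-1}=-(I+\hat Y/2)^{-1}\hat{\dot Y}(I-\hat Y/2)^{-1}.$$

So for $F=K(Y)\bar F$ with $\bar F$ fixed, the quantities in (3.3) satisfy

$$|X-\dot Y|+|\Omega_1|+|\Omega_2|=O(|Y||\dot Y|). \tag{3.6}$$

LEMMA 3.3. *There is an absolute constant $c_0>0$ with the following property. Fix $z,\sigma,\bar F$, and let $e(Y)$ and $B(Y)$ belong to the frame $K(Y)\bar F$. Suppose that $|e|\le1/20$ and $|B|\le c_0$ at one point of the ball $|Y|\le c_0$. Then on the whole ball $|e|\le1/10$, and both $e(Y)$ and $Y+B(Y)$ have Lipschitz constant $4/5$.*

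*Proof.* Here $\alpha=\beta=0$ and $\omega=0$. Wherever $|e|,|B|\le1/10$, inequality (3.2) gives

$$\mathbb E|\psi|^2\le|X^Te|^2+\mathbb E|X^T(T-e)|^2\le0.515|X|^2 .$$

By (3.1), (3.4), and (3.6), both $|\dot e|$ and $|\dot B+\dot Y|$ are then at most $(0.72+O(c_0))|\dot Y|\le\frac45|\dot Y|$. Along a segment from the given point, these bounds keep $|e|\le1/20+2c_0$ and $|B|\le5c_0$. For small $c_0$ neither can reach $1/10$, so the bounds hold throughout the ball. □

The next result shows that an old model stays useful. It is essential that the constant $3/4$ in it is less than 1.

PROPOSITION 3.4. *Let $(\bar F,\bar e)$ be a model at $(z^0,\sigma^0)$, and let*

$$\mathcal N=\big\{(z,\sigma)\;\big|\;|\bar F(z-z^0)|\le5r\sigma^0,\ \ \sqrt k\,|\log(\sigma/\sigma^0)|\le r\big\}.$$

*At each point of $\mathcal N$ there is exactly one $Y$ with $|Y|\le c_0$ for which $K(Y)\bar F$ is matched. This $Y$ and its residual $e$ are $C^1$ functions of $(z,\sigma)$, with $|Y|=O(r)$ and $|e-\bar e|=O(r)$. Along a $C^1$ path in $\mathcal N$, with $(\bar\alpha,\bar\beta)=\bar F\dot z/\sigma$,*

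$$|\dot e+\bar\beta|\le\tfrac34|\bar\alpha|+3\sqrt k\,|\omega|+O(r)(|\bar\alpha|+|\bar\beta|). \tag{3.7}$$

*Proof.* Let $K(Y^0)\bar F$ be the matched frame of the model. Keep it fixed and move $(z,\log\sigma)$ along a segment to any point of $\mathcal N$. By (3.1) and (3.4), $e$ and $B$ change by $O(r)$. Lemma 3.3 therefore applies at the new point, where the contraction $Y\mapsto Y+B(Y)$ moves $Y^0$ by $O(r)$. It has a unique fixed point in the ball, within $O(r)$ of $Y^0$. The implicit function theorem shows that this fixed point is $C^1$. Its residual differs from that of the model by $O(r)$, so $|e|\le1/25$ on $\mathcal N$.

Along the path $B\equiv0$, so (3.4) gives $X=\mathbb E\psi\xi^T$. This is a linear equation for $X$. By (3.1) and (3.2), its right side is a contraction in $X$. Hence $X$ and $\zeta=\mathbb E\psi$ are linear functions of $(\alpha,\omega)$, and we bound the two contributions separately.

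First let $\omega=0$, and put $\rho=|\alpha+X^Te|$. By (3.1) and (3.2),

$$|\zeta|^2+|X|^2\le\mathbb E|\alpha+X^TT|^2\le\rho^2+\tfrac12|X|^2 .$$

Because $\mathbb ET'=0$, we also have $\zeta=\mathbb E\,T'X^T(T-e)$, so $|\zeta|^2\le\frac12|X|^2$. These two inequalities give $|\zeta|\le\rho/\sqrt2$ and $|X|\le\sqrt2\rho$. Then $\rho\le|\alpha|+\sqrt2\rho/25$, so $\rho\le1.06|\alpha|$. Thus

$$|\zeta|\le\tfrac34|\alpha|,\qquad|X|\le\tfrac32|\alpha|.$$

Next let $\alpha=0$. Since $B=0$, the functions $\xi$ and $X^TT$ are orthogonal, and

$$|\zeta|^2+|X|^2\le k\omega^2+\big(\tfrac12+\tfrac1{625}\big)|X|^2 .$$

Thus $|\zeta|\le\sqrt k|\omega|$ and $|X|\le\frac32\sqrt k|\omega|$.

Adding the contributions and using (3.4), we obtain

$$|\dot e+\beta|\le\tfrac34|\alpha|+2\sqrt k|\omega|+|\Omega_2|.$$

By (3.6), $|\Omega_2|=O(r|X|)=O(r)(|\alpha|+\sqrt k|\omega|)$. Finally $(\alpha,\beta)=K(Y)(\bar\alpha,\bar\beta)$ and $\|K(Y)-I\|=O(r)$, which gives (3.7). □

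## 4. Convergence of the outer iteration.

Call a refresh at a point of $\mathcal N$ *successful* if it returns a model at that point whose residual has the same length as the residual given by Proposition 3.4 for the old model. Section 5 constructs such refreshes.

THEOREM 4.1. *Assume* A1 *and* A2. *The algorithm of Figure* 1 *has $O(\sqrt k\Lambda^2)$ stages. As long as the refreshes are successful, each one is requested at a point of $\mathcal N$ where $|e|\le1/50$. If all are successful, the output is an $\varepsilon$-solution.*

*Proof.* A stage lowers $\log\sigma$ by $r/(40\sqrt k)$, and the total decrease is $O(\Lambda)$. This bounds the number of stages.

*The initial models.* At the start, $|T|\le5R/\sigma=r/20$ in the frame $I$. So $|e|,|B|\le r/20$ by (3.1). By Lemma 3.3, there is a matched frame $K(Y)$ with $|Y|\le r/4$ and residual of length at most $r$. Thus $(I,0)$ is a model.

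*The invariant.* Interpolate each step by moving $z$ and $\log\sigma$ linearly for $0\le t\le1$. By (2.4) and (2.5), the drift never exceeds $(2+\frac14+\sqrt2)h<4h$. Within a stage, $\sqrt k\log\sigma$ changes by $r/40$. Every element therefore stays in the set $\mathcal N$ of its model, and has a residual $e_j$ given by Proposition 3.4. We claim that

$$\Phi=\sum_j\cosh(\lambda|e_j|)<2m \tag{4.1}$$

at all times. This implies $|e_j|\le\log(4m)/\lambda=1/50$.

Initially $\Phi\le m\cosh c<2m$, and a successful refresh does not change $\Phi$. Suppose that $\Phi$ first reaches $2m$ during some step, and let $s=(s(e_j))_j$ at that time. Since $\cosh\le1+\sinh$ on $[0,\infty)$, we have $\sum_j|s(e_j)|\ge m$. Hence $|s|\ge\sqrt m$.

The Jacobian of $s(\cdot)$ at $e$ has norm at most $\lambda\cosh(\lambda|e|)$, and $\lambda|e_j-\bar e_j|=O(c)$. Therefore $|s(e_j)-\bar s_j|=O(c)(1+|s(e_j)|)$, and for small $c$,

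$$|s-\bar s|\le O(c)(\sqrt m+|s|)\le|s|/10 .$$

It follows that $|\bar s|\ge0.9\sqrt2>1$ and $s^T\bar s\ge0.99|s||\bar s|$.

Stack the quantities in (3.7) over all elements. Then $\bar\beta=\gamma\bar s/\sigma$, so $|\bar\beta|=h/\sigma\ge r$. By (2.4), $|\bar\alpha|=|\bar\beta|$. Also $3\sqrt{mk}\,\omega_0\le3r/40$. Consequently

$$|\dot e+\bar\beta|\le\big(\tfrac34+\tfrac3{40}+O(r)\big)|\bar\beta|\le0.9|\bar\beta|,$$

and

$$\dot\Phi=\lambda s^T\dot e\le\lambda|s||\bar\beta|(-0.99+0.9)<0 .$$

This is impossible at the first time that $\Phi=2m$, and (4.1) follows.

*The output.* Write the final $z\in\mathcal L$ as $(u,v)$, and let $S$ and $S^\eta$ act element by element. Lemma 3.2 gives

$$|v-S^\eta(u)|\le\sqrt2\,\sigma_{\min}\sqrt{20mk/\eta}\le\eta R .$$

We have $S^\eta(u^*)=(1-\eta)v^*$. Applying (2.1) to $z-z^*$, we get

$$|u-u^*|=|v-v^*|\le\eta R+(1-\eta)|u-u^*|+\eta R .$$

Thus $|u-u^*|\le2R$, so $|u|\le3R$ and $|S(u)|\le3R$. The projections $\Pi$ are inactive at $u$, and $|v-S(u)|\le\eta R+3\eta R=\varepsilon$. □

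## 5. Approximate local solves.

We now construct a refresh from inexact local solves, and then count the refreshes.

**5.1. Accuracy of the inner iteration.** The following use of the ellipsoid method is standard; compare [23].

LEMMA 5.1. *Let $\Theta$ be nonexpansive on $\mathbb R^k$, with a fixed point $u^*$ in a known ball of radius $\rho$, and let $0<\delta\le\rho$. Suppose that $\Theta$ is evaluated with error at most $\delta^2/(100\rho)$. Then a point with $|u-\Theta(u)|\le2\delta$ is found in $O(k^2\log(2\rho/\delta))$ iterations. Each uses at most one evaluation and $O(k^2)$ operations.*

*Proof.* For $f=u-\Theta(u)$, nonexpansiveness gives $f^T(u-u^*)\ge|f|^2/2$. Start the ellipsoid method from the concentric ball of radius $2\rho$. If the current center $u$ lies outside that ball, separate it from the ball. Otherwise compute an approximation $\tilde f$ to $f$, and stop if $|\tilde f|\le\delta$. If $|\tilde f|>\delta$, then

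$$\tilde f^T(u-u^*)\ge\tfrac12(0.99|\tilde f|)^2-0.03\delta^2\ge\tfrac\delta4|\tilde f| .$$

So the cut through $u$ with normal $\tilde f$ retains the ball of radius $\delta/4$ about $u^*$. A central cut costs $O(k^2)$ operations and multiplies the volume by at most $\exp(-1/(2k+2))$ [14]. The bound follows. □

PROPOSITION 5.2. *Let $(z,\sigma)\in\mathcal N$, with $|e|\le1/50$ and $\sigma\ge\sigma_{\min}/2$. For any fixed constant $C$, there is a refresh that succeeds with probability at least $1-\exp(-C\Lambda)$. It uses $O(k^4\Lambda^4)$ local solves, each of accuracy $R(\varepsilon/(4mkR))^{O(1)}$, and $O(k^6\Lambda^4)$ operations. For fixed $k$ there is a deterministic successful refresh of cost $O_k(\Lambda^{2k+1})$.*

*Proof.* Let $K(Y_*)\bar F$ be the matched frame of Proposition 3.4. As its proof shows, Lemma 3.3 applies at $(z,\sigma)$. Suppose for now that we can compute estimates $\tilde e(Y)$ and $\tilde B(Y)$ with error at most $c_1r$, where $c_1$ is a small absolute constant. Iterate

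$$Y\leftarrow Y+\tilde B(Y),$$

starting at 0. After $i$ iterations, $|Y-Y_*|\le(4/5)^i|Y_*|+5c_1r$. The iterates thus stay in the ball of Lemma 3.3, and $O(1)$ of them give $|Y-Y_*|\le6c_1r$. Return $\bar F^+=K(Y)\bar F$ and $\bar e^+=\tilde e(Y)$.

*Success.* The frame $H=K(Y_*)K(Y)^{-1}$ has $|H-I|=O(c_1r)$. Take its polar decomposition $H=QP$, where $P=(H^TH)^{1/2}$. Then $|P-I|$ and $|Q-I|$ are $O(c_1r)$. From $JH^THJ=(H^TH)^{-1}$ we get $JPJ=P^{-1}$. Hence the symmetric matrix $2(I-P)(I+P)^{-1}$ anticommutes with $J$, and equals $\hat Y^+$ for some $Y^+$. So $P=K(Y^+)$ with $|Y^+|=O(c_1r)$.

The factor $Q$ is an orthogonal frame, so $Q=\operatorname{diag}(Q_1,Q_2)$. Multiplying a frame on the left by $Q^T$ replaces $(e,B)$ by $(Q_2^Te,Q_2^TBQ_1)$. Therefore

$$K(Y^+)\bar F^+=Q^TK(Y_*)\bar F$$

is matched. Its residual has length $|e(Y_*)|$ and is within $O(c_1r)$ of $\bar e^+$. For small $c_1$ the refresh is successful.

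*The estimates.* Since $|e(Y)|\le1/10$, we have $|T(\xi)|\le2\sqrt k+|\xi|$. The variances $V_i$ of the at most $2k^2$ entries of $(T,T\xi^T)$ therefore sum to $O(k^2)$. Average $M$ independent samples, evaluating $T$ with error at most $\delta'$. By the inequalities of Chebyshev and Markov, entry $i$ has error at most

$$4\sqrt{V_i/M}+32\sqrt k\,\delta'$$

on an event of probability at least $7/8$ that depends only on those samples. Take the entrywise median of $O(\Lambda)$ independent averages. By Hoeffding's inequality, this bound then holds for all entries of all estimates in the refresh, with the stated probability. It suffices to take $M=O(k^2/r^2)$ and $\delta'$ a small multiple of $rk^{-3/2}$. In all, $O(k^2\Lambda^3)$ values of $T$ are used.

For fixed $k$, use instead the midpoint rule with spacing $t$ on a cube of side about $2/t$ centered at 0. The integrands and their gradients are bounded by $O_k((1+|\xi|)^3)$ times the Gaussian density. The error is thus $O_k(t+\delta')$, and $O_k(r^{-2k})$ nodes suffice.

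*The values of $T$.* Apply Lemma 5.1 to (3.5), with $\rho=5R$. A fixed point residual of $2\delta$ gives an error of at most $2\delta/\eta$ in $u$. By Lemma 3.2, all frames used have norm $O(\eta^{-1/2})$, so the error in $T$ is $O(\delta\eta^{-3/2}/\sigma)$. We may thus take $\delta$ to be a small multiple of $\delta'\eta^{3/2}\sigma_{\min}$. Each value then costs $O(k^2\Lambda)$ local solves of the stated accuracy and $O(k^4\Lambda)$ operations. □

**5.2. The number of refreshes.**

LEMMA 5.3. *In each stage,*

$$\sum_{i=1}^N|\mathcal R_i|\le4m,\qquad\sum_{i=1}^N|\mathcal R_i|^{1/2}\le4L^2\sqrt m .$$

*Proof.* Let $\mu_j^i=|\bar F_j\Delta z_j|$ in step $i$. By (2.4), $\sum_j(\mu_j^i)^2\le2h^2$. Hence

$$\sum_{i,j}\mu_j^i\le N\sqrt{2m}\,h<3mh .$$

A refresh before step $N$ requires a drift greater than $h$, and step $N$ has $m$ refreshes. This proves the first bound.

Let $i<N$, and let $2^l$ be the largest power of 2 dividing $i$. Then $i'=i-2^l$ is divisible by $2^{l+1}$, so at the end of step $i'$ every drift is at most $h_{l+1}+h/(4L)$. This includes $i'=0$, when all drifts vanish. By (2.5), every $j\in\mathcal R_i$ has

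$$\sum_{i'<t\le i}\mu_j^t\ge h_l-h_{l+1}-\frac h{2L}=\frac h{2L},$$

whether or not it was refreshed in between. Minkowski's inequality gives $|\mathcal R_i|^{1/2}\le3L2^l$. There are $N2^{-l-1}$ such steps for each $l<L$. The second sum is therefore at most $\frac32L^2N+\sqrt m$. □

THEOREM 5.4. *Under* A1–A3, *the algorithm returns an $\varepsilon$-solution with probability at least $1-\theta$, using*

$$O(mk^{9/2}\Lambda^6)$$

*local solves, each of accuracy $R(\varepsilon/(4mkR))^{O(1)}$. No condition on the sparsity pattern is needed.*

*Proof.* By Theorem 4.1 and Lemma 5.3, there are $O(m\sqrt k\Lambda^2)$ refreshes. Conditional on the success of the earlier ones, each satisfies the hypotheses of Proposition 5.2. For large $C$, a union bound shows that all succeed with probability at least $1-\theta$. Theorem 4.1 completes the proof. □

## 6. Implementation details.

We now carry out Figure 1 on an elimination tree, without forming all of $\Delta z$.

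**6.1. Macromodels.** Let $\nu$ be a node, and let $p=(a,\gamma)$ with $a\in\mathbb R^{\partial\nu}$ and $\gamma\in\mathbb R$. Impose $\Delta x_j=P_j\Delta w$ and (2.3) on the elements below $\nu$. Require $\Delta w=a$ on $\partial\nu$, and require the sum of $P_j^T\Delta y_j$ over these elements to vanish off $\partial\nu$. By positive definiteness, these conditions determine the $\Delta z_j$ below $\nu$. Denote the result by $E_\nu p$, extended by zero to the other elements.

On $\partial\nu$, the sum of $P_j^T\Delta y_j$ has the form $A_\nu a+\gamma b_\nu$. The *macromodel* of $\nu$ consists of $[A_\nu\ b_\nu]$ and the number

$$c_\nu=\sum_{j\text{ below }\nu}|\bar s_j|^2 .$$

At the root, $c_\nu=|\bar s|^2$, and $E_\nu p$ is the vector $\Delta z$ of line (b).

At an internal node, assemble the matrices of the two children into a matrix $M$ on the front, with the $b$'s in the last column. Partition $M$ with the eliminated unknowns first. Then

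$$[A_\nu\ b_\nu]=M_{22}-M_{21}M_{11}^{-1}M_{12}. \tag{6.1}$$

The block $M_{11}$ is invertible, since principal submatrices and Schur complements inherit a positive definite symmetric part. We store $M$ and $M_{11}^{-1}$.

Define $\|p\|_\nu=|\bar FE_\nu p|$. This is the total motion that $p$ causes below $\nu$. It can be computed without entering the subtree.

LEMMA 6.1. *For every node,*

$$\|p\|_\nu^2=2a^T(A_\nu a+\gamma b_\nu)+2\gamma^2c_\nu. \tag{6.2}$$

*Proof.* For each element,

$$|\bar F_j\Delta z_j|^2=q(\Delta z_j)+2|\bar V_j\Delta z_j|^2=2\Delta w^TP_j^T\Delta y_j+2\gamma^2|\bar s_j|^2 .$$

When we sum over the subtree, only the terminals contribute to the first term. □

In a circuit, the first term of (6.2) is twice the incremental power entering the subcircuit.

**6.2. The recursion.** Each node holds a *pending* vector $p_\nu$, initially zero. The iterate is represented as

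$$z=z^0+\sum_\nu E_\nu p_\nu, \tag{6.3}$$

where $z_j^0$ is the state at the last refresh of $j$. To *open* an internal node, extend $p_\nu$ to the front by back substitution. Then add to each child's pending vector its terminal values and the scalar $\gamma$, and set $p_\nu=0$. This takes $O(\tau_\nu^2)$ operations and preserves (6.3). Figure 2 gives the step.

> **Visit**$(\nu)$
> 1. If $\nu$ is a leaf, update its key $\|p_\nu\|_\nu$ in a priority queue and return.
> 2. If $\nu$ is unmarked and $\|p_\nu\|_\nu\le h/(4Ld)$, return.
> 3. Open $\nu$ and call **Visit** on both children.
>
> **Step** $i$
> 1. Add $\gamma$ to the pending vector of the root and call **Visit**(root).
> 2. Take $\mathcal R_i=\{j\mid\|p_j\|_j>h_l\}$ from the queue, or all leaves if $i=N$.
> 3. Mark the ancestors of $\mathcal R_i$ and call **Visit**(root).
> 4. For $j\in\mathcal R_i$, set $z_j^0\leftarrow z_j^0+E_jp_j$, reset $p_j$ and its key to zero, and refresh $j$ with the updated $\sigma$.
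> 5. Update the macromodels of the marked nodes from the bottom up, and clear the marks.

FIG. 2. *One step by nested elimination.*

PROPOSITION 6.2. *Figure* 2 *implements the steps of Figure* 1, *including rule* (2.5). *Let*

$$W_a=\Big(m\sum_{\nu\text{ internal}}\tau_\nu^a\Big)^{1/2}.$$

*Apart from the refreshes, a stage costs $O(\sqrt k\,d^{3/2}L^2W_5)$ operations. With fast matrix multiplication, $W_5$ may be replaced by $W_4$.*

*Proof.* A model changes only when the pending vectors of its leaf and of all its ancestors are zero. Hence (6.3) is preserved, and the norm of a nonzero pending vector is never altered by a refresh. After line 1 of a step, every internal node has $\|p_\nu\|_\nu\le h/(4Ld)$. A leaf has at most $d$ ancestors, so $D_j$ differs from $\|p_j\|_j$ by at most $h/(4L)$. This gives (2.5). All pending vectors vanish at the end of a stage.

*Openings of unmarked nodes.* Let $\mu_\nu^i$ be the norm of the part of $\bar F\Delta z$ below $\nu$ in step $i$. By (2.4),

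$$\sum_{\nu\text{ internal}}(\mu_\nu^i)^2\le2dh^2 .$$

Suppose that $\nu$ is opened while unmarked in step $i_2$. Let $i_1$ be the step of its previous opening in this stage, or 0 if there is none. Whenever $\nu$ is opened, its ancestors have zero pending vectors. Between the end of step $i_1$ and this opening, nothing stored strictly below $\nu$ changes, because a refresh there would have opened $\nu$. By (6.3), $E_\nu p_\nu$ is therefore the sum of the steps $i_1<i\le i_2$, restricted to the subtree. Thus

$$\sum_{i_1<i\le i_2}\mu_\nu^i>\frac h{4Ld}.$$

By Lemma 6.1, an opening together with the tests and queue updates at the children costs $O(L\tau_\nu^2)$. The Cauchy–Schwarz inequality bounds the total by a constant times

$$\frac{L^2d}h\sum_{i=1}^N\sum_\nu\tau_\nu^2\mu_\nu^i\le L^2d\,N\sqrt{2d}\,\Big(\sum_\nu\tau_\nu^4\Big)^{1/2}=O(d^{3/2}L^2W_4).$$

*Marked nodes.* Let $n_\nu$ leaves of $\mathcal R_i$ lie below $\nu$. We show inductively that $\nu$ can pass the change in $[A_\nu\ b_\nu]$ to its parent as a product with inner dimension at most $kn_\nu$. This is clear at a leaf. If $kn_\nu>\tau_\nu$, recompute (6.1). The change has at most $\tau_\nu$ rows, so it has the required form.

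Otherwise the children supply the change in $M$ as a product $CZ$ with inner dimension at most $kn_\nu$. Put $H=I+Z_1M_{11}^{-1}C_1$, which is invertible because the old and new pivot blocks are. By Woodbury's formula, $M_{11}^{-1}$ changes by $-M_{11}^{-1}C_1H^{-1}Z_1M_{11}^{-1}$, and (6.1) changes by

$$(C_2-M_{21}M_{11}^{-1}C_1)\,H^{-1}\,(Z_2-Z_1M_{11}^{-1}M_{12}).$$

In both cases the cost, including the opening, is $O(\tau_\nu^2\rho_\nu)$, where

$$\rho_\nu=\min(kn_\nu,\tau_\nu)\le\sqrt{kn_\nu\tau_\nu}.$$

Since $\sum_\nu n_\nu\le d|\mathcal R_i|$ over internal nodes, step $i$ costs

$$O\Big(\big(kd\,|\mathcal R_i|\textstyle\sum_\nu\tau_\nu^5\big)^{1/2}\Big).$$

By Lemma 5.3, the stage costs $O(\sqrt{kd}\,L^2W_5)$. Selection and marking cost $O(m(d+L))$ per stage, which is absorbed because $W_4\ge m/2$.

Real matrices of order $\rho$ can be multiplied and inverted in $O(\rho^{5/2})$ operations [3, 6]. Working in blocks of order $\rho_\nu$, a marked node then costs $O(\tau_\nu^2\sqrt{kn_\nu})$. The same calculation gives $W_4$. □

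**6.3. The total cost.**

THEOREM 6.3. *Assume* A1–A3, *and let an elimination tree of depth $d$ be given. With probability at least $1-\theta$, the algorithm returns an $\varepsilon$-solution using the $O(mk^{9/2}\Lambda^6)$ inexact local solves of Theorem* 5.4 *and*

$$O\big(mk^{13/2}\Lambda^6+k\,d^{3/2}\Lambda^4\,W_5\big) \tag{6.4}$$

*further operations. With fast matrix multiplication, $W_5$ may be replaced by $W_4$. If all $\tau_\nu\le\tau$, then*

$$W_5\le\sqrt{kd}\;m\tau^2,\qquad W_4\le\sqrt{kd}\;m\tau^{3/2}.$$

*For fixed $k$ there is a deterministic version, with $\Lambda^{2k+3}$ in place of $\Lambda^6$ and constants depending on $k$.*

*Proof.* Multiply the costs per stage from Lemma 5.3 and Propositions 5.2 and 6.2 by the $O(\sqrt k\Lambda^2)$ stages. The initial factorization costs no more than a step in which all leaves are refreshed. For the bounds on $W_a$, note that $\tau_\nu$ is at most $k$ times the number of leaves below $\nu$. Hence $\sum_\nu\tau_\nu\le kmd$ and $\sum_\nu\tau_\nu^a\le kmd\,\tau^{a-1}$. □

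For ordinary equations the local solves need not be supplied.

COROLLARY 6.4. *Assume* A1, *with every $G_j$ single-valued and $\kappa$-Lipschitz. Suppose that $|G_j(0)|\le R_0$ for all $j$, and that $g$ has a root of norm at most $R_0$, where $\kappa$ and $R_0$ are known. For $0<\varepsilon_0\le R_0$, put*

$$\Lambda_0=\log\frac{4mk(2+\kappa)R_0}{\varepsilon_0\theta}.$$

*Given an elimination tree, a $w$ with $|g(w)|\le\varepsilon_0$ is found with probability at least $1-\theta$, using $O(mk^{13/2}\Lambda_0^7)$ evaluations of single elements and*

$$O(mk^{17/2}\Lambda_0^7+kd^{3/2}\Lambda_0^4W_5)$$

*operations.*

*Proof.* Assumption A2 holds with $R=\sqrt m(2+\kappa)R_0$. Take $\varepsilon=\varepsilon_0/(\sqrt m(1+\kappa))$, so that $\Lambda=O(\Lambda_0)$. An $\varepsilon$-solution satisfies

$$|g(w)|\le\sum_j|G_j(x_j)-y_j|\le\sqrt m(1+\kappa)\varepsilon=\varepsilon_0 .$$

A local solve asks for the fixed point of the nonexpansive map

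$$\Theta(x)=x-\frac{x+G_j(x)-f}{(1+\kappa)^2}.$$

All requests have $|u|\le3R$ and $|S_j(u)|\le5R$, so this fixed point has norm at most $6R$. The distance from $x$ to it is at most $(1+\kappa)^2|x-\Theta(x)|$. Lemma 5.1 thus provides each local solve with $O(k^2\Lambda_0)$ evaluations and $O(k^4\Lambda_0)$ operations. □

## 7. Examples.

In this section $k$ is fixed, and A1–A3 are assumed.

**7.1. Banded systems.** Suppose that the unknowns of each element lie among $b$ consecutive indices. Sort the elements by their smallest index, and build a balanced tree over this order. The elements below a node form an interval of the list, with at most $b$ terminals at each end. So $d=\lceil\log_2m\rceil$ and $\tau\le4b$, and the cost is $\tilde O(mb^2)$. For $m=O(n)$ this is, up to logarithms, the operation count of the band factorization in a single Newton step.

**7.2. Circuits of small treewidth.** Monotone resistors, ideal diodes, independent sources, ideal transformers, and gyrators are maximal monotone elements. Gyrators are skew, so such a circuit in general has no energy to minimize.

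Join two unknowns when they share an element, and suppose that this graph has treewidth $t$. It has a binary tree decomposition of depth $O(\log n)$ and width at most $3t+2$ [1]. Given such a decomposition, assign each element to a bag containing its unknowns, and attach the elements of each bag by a balanced tree. The terminals of every node then lie in one bag, so $\tau=O(t)$ and $d=O(\log m)$. An $\varepsilon$-solution for the operating point costs $\tilde O(mt^2)$ operations, however steep the device characteristics are.

**7.3. Finite element meshes.** Consider

$$-\nabla\cdot a(\cdot,\nabla w)+\beta\cdot\nabla w+\phi(\cdot,w)\ni f$$

with homogeneous Dirichlet conditions. Let $a$ be continuous and monotone in its second argument, let $\phi$ be maximal monotone in $w$, and let $\nabla\cdot\beta=0$. Use conforming elements of fixed degree with positive quadrature weights. Write the convection term in skew-symmetric form, and lump the reaction term with positive weights. Every cell and every nodal reaction is then a maximal monotone element, at any Péclet number and with no discrete maximum principle.

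On a regular square or cubic grid in dimension $D\ge2$, recursive bisection gives a node with $m_\nu$ leaves a front of size $O(m_\nu^{1-1/D})$. The sums defining $W_4$ and $W_5$ are then dominated by the top levels. Table 1 lists the resulting costs.

TABLE 1

*Operation counts for the nonlinear problem, up to logarithms, and for one linear solve by classical nested dissection* [13, 18].

| Dimension | Nonlinear, classical arithmetic | Nonlinear, fast multiplication | Linear, classical arithmetic |
|---|---|---|---|
| 1 | $m$ | $m$ | $m$ |
| 2 | $m^{7/4}$ | $m^{3/2}$ | $m^{3/2}$ |
| 3 | $m^{13/6}$ | $m^{11/6}$ | $m^2$ |

The exponents with fast multiplication equal those proved for linear programs in [8]. Fast multiplication also speeds up the linear solve, so in two and three dimensions the nonlinear bounds remain above the linear ones in either arithmetic. On the square grid, the classical linear count is optimal among elimination orderings [15]. We do not know whether it can be reached for monotone elements in classical arithmetic.

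REFERENCES

[1] H. L. BODLAENDER, *NC-algorithms for graphs with small treewidth*, in Graph-Theoretic Concepts in Computer Science, Lecture Notes in Comput. Sci. 344, Springer, 1989, pp. 1-10.

[2] R. C. BOOTON, *Nonlinear control systems with random inputs*, IRE Trans. Circuit Theory, 1 (1954), pp. 9-18.

[3] J. R. BUNCH AND J. E. HOPCROFT, *Triangular factorization and inversion by fast matrix multiplication*, Math. Comp., 28 (1974), pp. 231-236.

[4] X.-C. CAI AND D. E. KEYES, *Nonlinearly preconditioned inexact Newton algorithms*, SIAM J. Sci. Comput., 24 (2002), pp. 183-200.

[5] M. B. COHEN, Y. T. LEE, AND Z. SONG, *Solving linear programs in the current matrix multiplication time*, J. ACM, 68 (2021), article 3.

[6] D. COPPERSMITH AND S. WINOGRAD, *Matrix multiplication via arithmetic progressions*, J. Symbolic Comput., 9 (1990), pp. 251-280.

[7] V. DOLEAN, M. J. GANDER, W. KHERIJI, F. KWOK, AND R. MASSON, *Nonlinear preconditioning: How to use a nonlinear Schwarz method to precondition Newton's method*, SIAM J. Sci. Comput., 38 (2016), pp. A3357-A3380.

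[8] S. DONG, G. GORANCI, L. LI, S. SACHDEVA, AND G. YE, *Fast algorithms for separable linear programs*, arXiv:2310.16351, 2023.

[9] S. DONG, H. JIANG, Y. T. LEE, S. PADMANABHAN, AND G. YE, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.

[10] S. DONG, Y. T. LEE, AND G. YE, *A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path*, in Proc. 53rd ACM Symposium on Theory of Computing, 2021.

[11] A. DOUADY AND C. J. EARLE, *Conformally natural extension of homeomorphisms of the circle*, Acta Math., 157 (1986), pp. 23-48.

[12] A. FETTWEIS, *Wave digital filters: Theory and practice*, Proc. IEEE, 74 (1986), pp. 270-327.

[13] A. GEORGE, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973), pp. 345-363.

[14] M. GRÖTSCHEL, L. LOVÁSZ, AND A. SCHRIJVER, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

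[15] A. J. HOFFMAN, M. S. MARTIN, AND D. J. ROSE, *Complexity bounds for regular finite difference and finite element grids*, SIAM J. Numer. Anal., 10 (1973), pp. 364-369.

[16] P. J. LANZKRON, D. J. ROSE, AND J. T. WILKES, *An analysis of approximate nonlinear elimination*, SIAM J. Sci. Comput., 17 (1996), pp. 538-559.

[17] Y. T. LEE AND A. SIDFORD, *Path finding I: Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves*, arXiv:1312.6677, 2013.

[18] R. J. LIPTON, D. J. ROSE, AND R. E. TARJAN, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979), pp. 346-358.

[19] G. J. MINTY, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341-346.

[20] A. NEMIROVSKI, S. ONN, AND U. G. ROTHBLUM, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., 35 (2010), pp. 52-78.

[21] Y. NESTEROV AND A. NEMIROVSKII, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

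[22] N. B. G. RABBAT, A. L. SANGIOVANNI-VINCENTELLI, AND H. Y. HSIEH, *A multilevel Newton algorithm with macromodeling and latency for the analysis of large-scale nonlinear circuits in the time domain*, IEEE Trans. Circuits Systems, 26 (1979), pp. 733-741.

[23] K. SIKORSKI, C. W. TSAY, AND H. WOŹNIAKOWSKI, *An ellipsoid algorithm for the computation of fixed points*, J. Complexity, 9 (1993), pp. 181-200.

[24] A. SOLEYMANI, G. FARINA, AND P. JAILLET, *Resolvent ellipsoid for Minty set inclusions*, arXiv:2611.11691, 2026.
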